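# Secure Gray-Wyner Source Coding with a Hidden Secret for Some Classes of Gaussian and Shamir Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

An encoder serves $K$ receivers over one public link and $K$ private links. An eavesdropper on the public link must learn little about a secret that no receiver is asked to reproduce. We study two classes of sources.

For jointly Gaussian vector sources under quadratic distortion, randomized codes, and almost every secret that is a linear function of these sources, we determine the region of pre-log coefficients of all the rates and the leakage as the distortion vanishes. The optimal codes do not depend on the secret, and Gaussian auxiliary variables can lose a factor of order $K$. For two-dimensional sources with pairwise non-parallel integer coefficient vectors, the least common private pre-log at zero leakage pre-log is the reciprocal of a Katz-Tao sum-difference exponent.

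For the lossless delivery of Shamir shares with threshold $t$ over $\mathbb F_q$, we prove a Kraft-type outer bound. With $q-1$ receivers and $t$ a power of the characteristic, the least average private rate for perfect secrecy is exactly $\log(q/t)$. If instead $t$ divides $q-1$, it exceeds this value by at most $(\log t)/q$. With $q-1$ receivers, $q$ even and $t=2$, we find the whole tradeoff among public rate, average private rate and equivocation.

## I. Introduction

What must be protected in a communication system is often a feature of the data rather than the data itself. Yamamoto [1] formalized this for a single public link. Benammar and Zaidi [2] added private links and passed to the Gray-Wyner network [3]. In each case that they solve, the protected variable either comprises all the sources or is decoded losslessly by every legitimate receiver. They leave open the case of a *hidden* secret, which is merely correlated with the data. For one receiver, they suggest that the answer depends on a common information [2, Section II-D].

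We study hidden secrets with any number of receivers. The secret may now be independent of each receiver's source and yet be determined by several of them together. If a group of receivers can jointly recover the secret, their private rates must add up to at least the equivocation. We call this the cut-set bound. The question is whether the private load can really be spread so thinly. The answer depends on the arithmetic of the source.

### *A. Gaussian Sources and Contributions*

Let each receiver want an arbitrary linear function of a Gaussian vector of dimension $t$, and let the secret be a linear function of dimension $k$. Measure rates in units of $\frac12\log(1/D)$, where $D\to0$ is the distortion. Theorem 1 gives the whole region for almost every secret. If the public message leaves $\omega$ of the $t$ dimensions unresolved, then $\min\{k,\omega\}$ dimensions of the secret can be hidden at no further cost.

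For example, take a scalar secret and $2t$ scalar receivers in general position. A total private pre-log of $2$ then suffices, while Gaussian auxiliary variables need at least $t+1$.

The exceptional secrets are of a different nature. Theorem 2 shows that solving the problem for all two-dimensional integer sources would decide the arithmetic Kakeya conjecture.

### *B. Shamir Sources and Contributions*

The finite-field counterpart of these exceptional sources can be solved exactly in a range of cases. Let receiver $j$ want the value $P(a_j)$ of a random polynomial of degree less than $t$, and let the secret be $P(0)$, as in Shamir's scheme [4].

Theorem 3 is an outer bound for all parameters and blocklengths. Theorem 4 shows that it gives the optimal average private rate for an infinite family of parameters in every characteristic. Theorem 5 adds the public rate when $t=2$ in that family. Both the cut-set bound and $\mathbb F_q$-linear codes can miss the optimum by unbounded factors. Moreover, the optimum is not determined by the joint entropies, or by the Gács-Körner or Wyner common informations between groups of sources (Remark 4).

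### *C. Related Work*

Yamamoto [5] treated correlated secrets for one lossless receiver that holds a key. Tandon *et al.* [6] studied a $K$-receiver Gray-Wyner system in which privacy is required against the receivers themselves.

Our Gaussian scheme borrows asymptotic and real interference alignment [7], [8], which have been used for secrecy on channels [9]. Its analysis uses the energy argument behind Marstrand's projection theorem [10]. The polytope in Theorem 1 and the filtration in Lemma 1 are familiar from the Brascamp-Lieb inequalities [11]. Sensitivity to rational coefficients is known for interference channels [12].

Theorem 3 rests on the polynomial method with multiplicities of Dvir, Kopparty, Saraf and Sudan [13], refined in [14], [15]. The constant $\mu$ below already occurs in their bound on the size of a union of curves. Green and Ruzsa [16] derived an entropy inequality for lines from the finite-field Kakeya theorem, and we use their passage through types and random projections. We prove a Kraft form that allows unequal rates, by a self-contained determinant argument, and a refinement for lines that accounts for the public rate.

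The additive polynomials in our codes are the Reed-Solomon repair polynomials of [17], [18]. The multiplicative ones generalize the quadratic-residue Kakeya sets discussed in [14].

### *D. Outline and Notation*

Sections II and III treat the two classes, and the appendices contain the proofs. Logarithms are to base 2 unless indicated, and $x^+=\max\{x,0\}$. For a subspace $\Phi\subseteq\mathbb R^t$, $\pi_\Phi$ is the orthogonal projection onto $\Phi$. For a multi-index $\gamma$, $|\gamma|$ is the sum of its entries.

## II. Secure Lossy Gray-Wyner Problems with Gaussian Sources

### *A. System Model and Definitions*

The source $(S_0,S_1,\ldots,S_K)$ is memoryless. The secret is $S_0$, and receiver $j$ wants $S_j$.

**Definition 1.** *A code of length $n$ and rates $(R,R_1,\ldots,R_K)$ consists of:*

i) *a seed $T$, independent of the source and known to all parties, including the eavesdropper;*

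ii) *a possibly randomized encoder that maps the sources and $T$ to a public message $W\in[1:2^{nR}]$ and private messages $W_j\in[1:2^{nR_j}]$;*

iii) *decoders that compute $\hat S_j^n$ from $(W,W_j,T)$.*

*Its leakage is $\frac1nI(S_0^n;W|T)$.*

In this section $V$ is standard Gaussian in $\mathbb R^t$ and $S_j=A_jV$ for real matrices $A_0,\ldots,A_K$. We assume that $S_1,\ldots,S_K$ together determine $V$.

A tuple $(R,R_1,\ldots,R_K,L)$ is *achievable at distortion $D$* if some sequence of codes with these rates has limiting leakage at most $L$ and limiting mean squared error at most $D$ at every receiver. Put $\ell=\frac12\log(1/D)$.

**Definition 2.** *A nonnegative tuple $(r,r_1,\ldots,r_K,\lambda)$ lies in the pre-log region if, for every $\eta>0$ and all small enough $D$, the tuple $\ell\cdot(r+\eta,r_1+\eta,\ldots,r_K+\eta,\lambda+\eta)$ is achievable at distortion $D$.*

This region is closed. The value $\lambda=0$ means a leakage of $o(\ell)$, which is weaker than perfect secrecy.

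### *B. Almost Every Secret*

Define the polytope
$$\mathcal G=\operatorname{conv}\{(\dim E,\dim A_1E,\ldots,\dim A_KE):\ E\text{ a subspace of }\mathbb R^t\}.$$

**Theorem 1.** *Fix $A_1,\ldots,A_K$ and $1\le k\le t$. For Lebesgue-almost every $A_0\in\mathbb R^{k\times t}$, a nonnegative tuple lies in the pre-log region if and only if*
$$r\ge t-\omega,\qquad r_j\ge x_j\quad(1\le j\le K),\qquad \lambda\ge k-\omega \tag{1}$$
*for some $(\omega,x_1,\ldots,x_K)\in\mathcal G$. The conditions are necessary for every $A_0$ of rank $k$. The codes in the direct part do not depend on $A_0$.*

*Proof.* See Appendix A. In outline, the encoder adds a discrete pad $F$ to $V$, describes the sum publicly, and sends $A_jF$ to receiver $j$. The pad is aligned so that each $A_jF$ takes few values. It is also spread out enough that almost every other projection retains as much of its dimension as possible. □

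**Corollary 1.** *Let $k=1$, $K\ge t$ and $S_j=\langle a_j,V\rangle$, where any $t$ of $a_1,\ldots,a_K$ are linearly independent. For almost every $a_0$, the least value of $\sum_jr_j$ with $\lambda=0$ is $K/t$. It is attained with $r=t-1$.*

*Proof.* Give weight $1/t$ to $E=\mathbb R^t$ and the rest to $E=0$. Conversely, a subspace of dimension $d\ge1$ is annihilated by at most $t-d$ of the $a_j$. Hence $\sum_j\dim A_jE\ge K-t+d\ge Kd/t$. □

**Remark 1.** In the usual single-letter scheme, the public link carries an auxiliary variable $U$ and the leakage is $L=I(S_0;U)$. If $(U,V)$ is jointly Gaussian, then $R_j=(\frac12\log(\operatorname{Var}(S_j|U)/D))^+$.

In the setting of Corollary 1, $S_0$ is a linear combination of any $t$ of the $S_j$. So all but at most $t-1$ receivers have $\operatorname{Var}(S_j|U)\ge c\operatorname{Var}(S_0|U)$ for a constant $c>0$. This gives $\sum_jR_j\ge(K-t+1)(\ell-L-O(1))$, a bound preserved by time sharing. For $K=2t$ and $\lambda=0$, such schemes lose a factor of at least $(t+1)/2$. □

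### *C. Integer Sources*

Let $t=2$, $K\ge2$ and $S_j=\langle a_j,V\rangle$, with pairwise non-parallel $a_0,\ldots,a_K\in\mathbb Z^2$. The *sum-difference exponent* $\beta$ is the least number such that
$$|\langle a_0,B\rangle|\le\max_{1\le j\le K}|\langle a_j,B\rangle|^{\beta}\quad\text{for all finite }B\subset\mathbb Z^2. \tag{2}$$

**Theorem 2.** *For these sources, the least $\rho$ such that $(r,\rho,\ldots,\rho,0)$ lies in the pre-log region for some $r$ is $1/\beta$.*

*Proof.* See Appendix B. □

**Remark 2.** Suppose the receivers want $V_1$, $V_2$ and $V_1+V_2$. Almost every scalar secret needs only $\rho=1/2$. The secret $V_1-V_2$ needs $\rho\ge6/11$, because $\beta\le11/6$ [19].

The arithmetic Kakeya conjecture [16, Conjecture 3] asserts that, for this secret, suitable finite sets of integer receivers make $\beta$ arbitrarily close to 1. It is therefore equivalent to the statement that they can force $\rho$ arbitrarily close to 1. □

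## III. Secure Lossless Gray-Wyner Problems with Shamir Sources

### *A. System Model and Definitions*

Let $\mathbb F_q$ have characteristic $p$. Fix distinct $a_1,\ldots,a_K\in\mathbb F_q^*$ and $2\le t\le K$. Let $P$ be uniform among the polynomials over $\mathbb F_q$ of degree less than $t$, and put $S_0=P(0)$ and $S_j=P(a_j)$.

A tuple $(R,R_1,\ldots,R_K,\Delta)$ is *achievable* if some sequence of codes has vanishing block error probability at every receiver and $\liminf\frac1nH(S_0^n|W,T)\ge\Delta$. As in [2], the receivers are trusted. Write
$$\bar R=\frac1K\sum_jR_j,\qquad \mu=1+\frac{(t-1)(q-1)}K,\qquad \theta=\log_q\mu .$$
For $K=q-1$ we have $\mu=t$. For $0\le\Delta\le\log q$, let $\bar R^*(\Delta)$ be the infimum of $\bar R$ with no limit on $R$. The cut-set bound is $\bar R^*(\Delta)\ge\Delta/t$.

### *B. Outer Bound and Optimal Private Rate*

**Theorem 3.** *Every achievable tuple with $\Delta>0$ satisfies*
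$$\sum_{j=1}^Kq^{-\min\{R_j/\Delta,\,1\}}\le t-1+\frac{K-t+1}q. \tag{3}$$
*In particular, $\bar R\ge(1-\theta)\Delta$.*

*Proof.* See Appendix C. □

At full equivocation, (3) implies the Kraft-type inequality $\sum_j2^{-R_j}\le t-1+(K-t+1)/q$.

**Theorem 4.** *Let $0\le\Delta\le\log q$.*

i) *If $\{a_1,\ldots,a_K\}$ is a subgroup of $\mathbb F_q^*$ and $\mu$ is a power of $p$, then $\bar R^*(\Delta)=(1-\theta)\Delta$.*

ii) *If $K=q-1$ and $t$ divides $q-1$, then $(1-\theta)\Delta\le\bar R^*(\Delta)\le(1-\theta+\theta/q)\Delta$.*

iii) *If $K=q-1$ and $p=2$, then for every $t$ we have $(1-\theta)\Delta\le\bar R^*(\Delta)\le(1-\theta)\Delta+1$.*

*The upper bounds are achieved by deterministic codes with equal private rates and $R=t\log q-\Delta$. For $\Delta=\log q$, the public message is exactly independent of the secret.*

*Proof.* See Appendix D. □

**Remark 3.** If $W$ is an $\mathbb F_q$-linear function of the source block, then $\bar R\ge(1-\frac{t-1}K)\Delta$.

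To see this, let the constant terms of the polynomials in the kernel of $W$ span a space of dimension $m$. Choosing $m$ of these polynomials and $m$ coordinates gives a square polynomial matrix that is invertible at 0. Its determinant has degree at most $(t-1)m$, so its coranks at the $a_j$ sum to at most $(t-1)m$. Its rank at $a_j$ is at most $H(S_j^n|W)/\log q$, and the claim follows from Fano's inequality.

Now take $q$ prime, $K=q-1$, $t=K/2$ and $\Delta=\log q$. As $q$ grows, the optimal private rate tends to one bit. The cut-set bound tends to zero, while linear codes need more than $\frac12\log q$ bits. □

**Remark 4.** Let $K=q-1$ and let $t$ be a power of $p$. Draw $P$ over $\mathbb F_{q^t}$, and keep the evaluation points $\mathbb F_q^*$. With secret $P(0)$, this source consists of $t$ independent copies of the one above, so perfect secrecy needs $\bar R=t\log(q/t)$.

Take instead the secret $P(a_0)$, where $a_0$ has degree $t$ over $\mathbb F_q$. There is a unique $P'\in\mathbb F_q[x]$ of degree less than $t$ with $P'(a_0)=P(a_0)$. Publishing $P-P'$ and sending $P'(a_j)$ privately gives perfect secrecy at $\bar R=\log q$.

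The two sources have the same joint entropies. Since they are linear, the Gács-Körner and Wyner common informations between any two groups of components equal the mutual information, so these agree too. Yet for $q=256$ and $t=128$, the first source needs 128 bits per receiver and the second needs 8. □

### *C. Rate-Equivocation Region for Threshold Two*

**Theorem 5.** *Let $t=2$ and assume the hypotheses of Theorem 4(i), for instance $q$ even and $K=q-1$. A nonnegative triple $(R,\bar R,\Delta)$ is achievable if and only if*
$$\Delta\le\log q,\qquad R+2\bar R\ge2\log q,\qquad \bar R\ge(1-\theta)\Delta, \tag{4a}$$
$$\theta R+\bar R\ge2\theta\log q+(1-2\theta)\Delta. \tag{4b}$$
*Equal private rates suffice.*

*Proof.* See Appendix E. □

### *D. Digression*

We do not determine $\bar R^*$ for general evaluation sets and thresholds, the region for unequal private rates, or the optimal public rate when $t>2$. The Gaussian results concern only the leading term in $\log(1/D)$, and Theorem 2 does not evaluate $\beta$.

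## Appendix A
## Proof of Theorem 1

Let $\Phi_j$ be the row space of $A_j$, so that $\dim A_jE=\dim\pi_{\Phi_j}E$. Implied constants never depend on $n$ or $\ell$.

**Lemma 1.** *Let $f\ge0$ be a function on the subspaces of $\mathbb R^t$ with $f(0)=0$. Suppose that*
$$f(\Phi+\Phi')+f(\Phi\cap\Phi')\le f(\Phi)+f(\Phi'),$$
*and that $f(\Phi')-f(\Phi)\le c(\dim\Phi'-\dim\Phi)$ whenever $\Phi\subseteq\Phi'$. Then there are subspaces $E_1\subset\cdots\subset E_t$ with $\dim E_d=d$, and weights $w_d\ge0$ with $\sum_dw_d\le c$, such that*
$$f(\Phi)\ge\sum_dw_d\dim\pi_\Phi E_d\quad\text{for all }\Phi,$$
*with equality for $\Phi=\mathbb R^t$.*

*Proof.* We use induction on $t$. Let $\tau=\inf_{\Phi\ne0}f(\Phi)/\dim\Phi\le c$. Then $g=f-\tau\dim$ is nonnegative and submodular.

Let $d_0\ge1$ be the largest dimension in which $g$ has infimum zero. In higher dimensions $g$ is bounded away from zero, and $g(\Psi+\Psi')\le g(\Psi)+g(\Psi')$. So all subspaces of dimension $d_0$ with small enough $g$ coincide. This subspace $\Psi$ has $g(\Psi)=0$, and submodularity gives $g(\Phi)\ge g(\Phi+\Psi)$.

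Apply the induction hypothesis, with constant $c-\tau$, to $\Phi'\mapsto g(\Phi'+\Psi)$ on the subspaces of $\Psi^\perp$. For $\Phi'=\pi_{\Psi^\perp}\Phi$ we have $\Phi'+\Psi=\Phi+\Psi$, and $\dim\pi_{\Phi'}E=\dim\pi_\Phi E$ for all $E\subseteq\Psi^\perp$. Complete the resulting chain, giving weight $\tau$ to $\mathbb R^t$ and weight zero to the other new subspaces. □

### *A. Proof of Converse*

For each subspace $\Phi$, fix an orthonormal basis. Let $Q_\Phi$ be the vector of coordinates of $\pi_\Phi V$, rounded to multiples of $2^{-\ell}$. Then $H(Q_\Phi)=\ell\dim\Phi+O(1)$. If $\Phi\subseteq\Phi'+\Phi''$, the pair $(Q_{\Phi'},Q_{\Phi''})$ determines $Q_\Phi$ up to $O(1)$ possibilities.

Take a sequence of codes with $D\to0$ and $\eta\to0$ that witnesses a point of the pre-log region. Along a free ultrafilter, define
$$f(\Phi)=\lim\frac1{n\ell}H(Q_\Phi^n|W,T).$$
The facts above and the submodularity of entropy show that $f$ is monotone and satisfies the hypotheses of Lemma 1 with $c=1$.

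Receiver $j$ can estimate $2^\ell Q_{\Phi_j}^n$ by an integer vector with mean squared error $O(1)$ per letter. Hence $H(Q^n_{\Phi_j}|W,W_j,T)=O(n)$, which gives $r_j\ge f(\Phi_j)$. Also,
$$nR\ge I(Q^n_{\mathbb R^t};W|T),\qquad I(S_0^n;W|T)\ge I(Q^n_{\Phi_0};W|T).$$
With $\omega=f(\mathbb R^t)$, these give $r\ge t-\omega$ and $\lambda\ge k-f(\Phi_0)\ge k-\omega$.

Lemma 1, with any remaining weight placed on $E=0$, supplies a point $(\omega,x)\in\mathcal G$ with $x_j\le f(\Phi_j)$. This proves (1). □

### *B. Proof of Achievability*

It suffices to treat integer $\ell$. Let $\epsilon=c_02^{-\ell}$, where $c_0>0$ satisfies $c_0^2\operatorname{tr}(A_jA_j^{\mathsf T})\le1$ for $1\le j\le K$.

We use the strong functional representation lemma [20]. It states that if $I=I(V;Y)<\infty$, there is a $T$ independent of $V$ such that $Y$ is a function of $(V,T)$ and $H(Y|T)\le I+\log(I+1)+4$.

**Lemma 2.** *Let $F\in\mathbb R^t$ be finitely valued with $|F|=O(\ell)$, and let $A_jF$ take at most $2^{R_j}$ values. For an independent copy $F'$ of $F$, put*
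$$J(\Phi)=\epsilon^{-\dim\Phi}\,\mathbb E\exp\big(-|\pi_\Phi(F-F')|^2/4\epsilon^2\big).$$
*Then the private rates $R_j$ are achievable at distortion $D$, by codes that do not depend on $A_0$, with*
$$R\le\log J(\mathbb R^t)+O(\log\ell),\qquad L\le\log J(\Phi_0)+O(\log\ell).$$

*Proof.* Let $Y=V+F+\epsilon G$, where $G$ is standard Gaussian and $V,F,G$ are independent. Then $h(Y)\le O(\log\ell)$. For any subspace $\Phi$,
$$h(Y|\pi_\Phi V)\ge h(\pi_\Phi(F+\epsilon G))+h(\pi_{\Phi^\perp}V).$$
The square of the density of $\pi_\Phi(F+\epsilon G)$ has integral at most $J(\Phi)$. By Jensen's inequality, the first term on the right is at least $-\log J(\Phi)$. Therefore
$$I(\pi_\Phi V;Y)\le\log J(\Phi)+O(\log\ell). \tag{5}$$
In particular, $I(V;Y)=O(\ell)$.

*Encoding:* For each letter, take an independent seed $T$ from [20] and compute $Y$. Draw $F$ from its conditional law given $(V,Y)$. Send $A_jF$ on private link $j$. Compress $Y^n$ given $T^n$ on the public link at a rate just above $H(Y|T)=I(V;Y)+O(\log\ell)$, with a flag for failure.

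*Estimation:* Receiver $j$ outputs $A_jY-A_jF$, whose mean squared error is at most $D$. On failure it outputs zero. Failure has vanishing probability, so this adds vanishing distortion.

*Analysis of Leakage:* The public message is a function of $(Y^n,T^n)$. So the leakage is at most
$$I(S_0;Y|T)\le I(S_0;Y)+I(V;T|Y)=I(S_0;Y)+H(Y|T)-I(V;Y).$$
Now apply (5). □

*Construction of the Pad:* Fix $\eta>0$ and a point $(\omega,x)\in\mathcal G$, obtained by averaging over a random subspace $E$. Apply Lemma 1 to $\Phi\mapsto\mathbb E\dim\pi_\Phi E$ with $c=1$. We obtain a basis $b_1,\ldots,b_t$, with $E_d=\operatorname{span}(b_1,\ldots,b_d)$, and weights such that
$$\sum_dw_d\le1,\qquad\sum_dd\,w_d=\omega,\qquad\sum_dw_d\dim A_jE_d\le x_j.$$
Put $\rho_i=\sum_{d\ge i}w_d\in[0,1]$, so that $\sum_i\rho_i=\omega$.

Let $\mathcal C$ be the set of all entries of the vectors $A_jb_i$ with $j\ge1$. We claim that there is a finite set $\Gamma\subset\mathbb R$, with $0\in\Gamma$ and $|\Gamma|\ge2$, such that
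$$|c_1\Gamma+\cdots+c_t\Gamma|\le|\Gamma|^{1+\eta}\quad\text{for all }c_1,\ldots,c_t\in\mathcal C. \tag{6}$$

Let $M_m$ be the additive group generated by the monomials of degree at most $m$ in the elements of $\mathcal C$. It is free, of a rank $\nu_m\ge1$ that grows at most polynomially in $m$. So $\nu_{m+1}\le(1+\eta/2)\nu_m$ for some $m$. Let $\Gamma$ consist of the combinations of a basis of $M_m$ with coefficients in $[0:u-1]$. Then $|\Gamma|=u^{\nu_m}$, and each sum in (6) has at most $(Cu)^{\nu_{m+1}}$ elements, with $C$ independent of $u$. A large $u$ proves the claim.

Let $N_i=\lceil\rho_i\ell/\log|\Gamma|\rceil$, and let the $U_{il}$ be independent and uniform on $\Gamma$. For numbers $\xi_l\in[0,1]$ chosen below, set
$$F_i=\sum_{l=1}^{N_i}\xi_lU_{il},\qquad F=\sum_iF_ib_i.$$
Then $|F|=O(\ell)$, and the $F_i$ are independent.

*Private Rates:* At most $w_d\ell/\log|\Gamma|+1$ indices $l$ occur in exactly the first $d$ sums. For such an $l$, the vector $A_j\sum_{i\le d}U_{il}b_i$ lies in $A_jE_d$. It is thus determined by $\dim A_jE_d$ of its coordinates, each of which takes at most $|\Gamma|^{1+\eta}$ values by (6). Hence we may take $R_j\le(1+\eta)x_j\ell+O(1)$.

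*Public Rate and Leakage:* Draw the $\xi_l$ independently and uniformly. Two distinct sequences in $\Gamma^{N_i}$ differ in some position by at least the minimum gap of $\Gamma$. Integrating over the corresponding $\xi_l$ gives
$$\mathbb E_\xi\,\mathbb P(|F_i-F_i'|\le2^{-s})\le2^{-\rho_i\ell}+O(2^{-s}).$$
By Markov's inequality, we can fix $\xi$ so that each of these probabilities, for $i\le t$ and $s\in[0:\ell]$, is at most $O(\ell)\,2^{-\min\{s,\rho_i\ell\}}$. A dyadic decomposition then gives, for $1\le m\le t$,
$$\mathbb E(\epsilon+|F-F'|)^{-m}\le\ell^{O(1)}\max_{0\le s\le\ell}2^{ms-\sum_i\min\{s,\rho_i\ell\}}=\ell^{O(1)}2^{(m-\omega)^+\ell}. \tag{7}$$
The last step holds because the exponent is convex in $s$.

For a uniformly random subspace $\Phi$ of dimension $m$, we have $\mathbb P(|\pi_\Phi v|\le\delta)=O((\delta/|v|)^m)$ [10, Chapter 3]. Hence
$$\mathbb E_\Phi\,\epsilon^{-m}\exp(-|\pi_\Phi v|^2/4\epsilon^2)=O((\epsilon+|v|)^{-m}),$$
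and so $\mathbb E_\Phi J(\Phi)$ is also bounded by the right side of (7).

For $m=t$, Lemma 2 gives $R\le(t-\omega)\ell+O(\log\ell)$. For $m=k$, use Markov's inequality with an extra factor $\ell^2$, followed by the Borel-Cantelli lemma. For almost every $\Phi_0$, this gives $L\le(k-\omega)^+\ell+O(\log\ell)$ for all large $\ell$.

Finally, let $(\omega,x)$ run over a countable dense subset of $\mathcal G$, and let $\eta$ run over $1,\frac12,\frac13,\ldots$. The exceptional row spaces form a null set, and therefore so do the exceptional matrices $A_0$. Since the pre-log region is closed, the proof is complete. □

## Appendix B
## Proof of Theorem 2

### *A. Proof of Converse*

Inequality (2) implies
$$H(\langle a_0,U\rangle)\le\beta\max_jH(\langle a_j,U\rangle) \tag{8}$$
for every finitely valued $U\in(\mathbb Z^n)^2$ and every $n$ [16, Section 2]. By truncation, it holds whenever $H(U)<\infty$.

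The vectors of these $K+1$ entropies are closed under addition, by concatenating independent variables. Since (8) is homogeneous, it holds on the closed convex cone that they generate. It therefore holds for conditional entropies.

Apply it to $U=\lfloor2^\ell V^n\rfloor$ given $(W,T)$. As in Appendix A, the left side is at least $n(\ell-L-O(1))$, and the $j$-th entropy on the right is at most $n(R_j+O(1))$. Thus $\beta\rho\ge1$. □

### *B. Proof of Achievability*

Given $\eta>0$, choose $B$ with $|B|\ge2$ such that $\langle a_0,\cdot\rangle$ is injective on $B$ and $|\langle a_j,B\rangle|\le|B|^{1/\beta+\eta}$ for all $j\ge1$. Such a set is obtained by keeping one point per fibre of $\langle a_0,\cdot\rangle$ in a nearly extremal set for (2).

Let $N=\lceil\ell/\log|B|\rceil$ and $F=\sum_{l\le N}\xi_lU_l$, with the $U_l$ independent and uniform on $B$. The private rates in Lemma 2 are at most $(1/\beta+\eta)\ell+O(1)$, and $R\le2\ell+O(\log\ell)$.

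Average $J(\Phi_0)$ over independent uniform $\xi_l\in[0,1]$. Equal sequences $(U_l)=(U'_l)$ contribute $\epsilon^{-1}|B|^{-N}=O(1)$. For unequal sequences, some $\langle a_0,U_l-U'_l\rangle$ is a nonzero integer, and integration over that $\xi_l$ gives $O(1)$. So some choice of $\xi$ yields $L=O(\log\ell)$. □

## Appendix C
## Proof of Theorem 3

Put $d=t-1$.

**Lemma 3.** *For each $z\in\mathbb F_q^m$, let $P_z$ be a polynomial of degree at most $d$ with coefficients in $\mathbb F_q^m$ and $P_z(0)=z$. If $Z$ is uniform on $\mathbb F_q^m$, then*
$$\sum_{j=1}^K2^{H(Z|P_Z(a_j))/m}\le K+d(q-1).$$

*Proof.* Let $\tau(N)$ be the least value of $\sum|\gamma|$ over sets of $N$ distinct multi-indices in $\mathbb Z_{\ge0}^m$. The number of multi-indices with $|\gamma|\le s$ is $\binom{s+m}{m}$. Hence $\tau(N)\sim c_mN^{1+1/m}$ for a constant $c_m>0$.

Fix an integer $M$. Let $\mathcal K=\{\kappa:|\kappa|<M\}$ and $N=|\mathcal K|$, and put $\sigma=\sum_{\kappa\in\mathcal K}|\kappa|=\tau(N)$. Write $\partial^\nu f(y)$ for the Hasse derivative, that is, the coefficient of $u^\nu$ in $f(y+u)$. Consider the $q^mN$ polynomials
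$$f_{\kappa,\alpha}(y)=\prod_{i=1}^m(y_i^q-y_i)^{\kappa_i}y_i^{\alpha_i},\qquad\kappa\in\mathcal K,\ \alpha\in[0:q-1]^m.$$
Form the square matrix with columns indexed by these polynomials $f$, rows indexed by $(z,\nu)\in\mathbb F_q^m\times\mathcal K$, and entries $\partial^\nu f(P_z(x))$. Let $\Theta(x)$ be its determinant.

*Nonvanishing.* A nontrivial combination of the $f_{\kappa,\alpha}$ has the form $f=\sum_\kappa h_\kappa\prod_i(y_i^q-y_i)^{\kappa_i}$, where each $h_\kappa$ has degree less than $q$ in each variable. Choose $\kappa$ with $h_\kappa\ne0$ and $|\kappa|$ minimal, and choose $z\in\mathbb F_q^m$ with $h_\kappa(z)\ne0$. Since $(z_i+u_i)^q-(z_i+u_i)=u_i^q-u_i$, we get $\partial^\kappa f(z)=\pm h_\kappa(z)\ne0$. The columns are therefore independent at $x=0$, so $\Theta(0)\ne0$.

*Degree.* Each nonzero entry has degree at most $d(\deg f-|\nu|)$. Summing over columns and rows gives
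$$\deg\Theta\le d\,q^m(q-1)(\sigma+mN/2). \tag{9}$$

*Zeros.* Fix $j$ and put $s=x-a_j$. Partition $\mathbb F_q^m$ into classes $\Omega$ according to the value $y_\Omega=P_z(a_j)$. For $z\in\Omega$, write $P_z(x)=y_\Omega+s\,v_z(x)$. Taylor expansion gives
$$s^{|\nu|}\,\partial^\nu f(P_z(x))=\sum_{\gamma\ge\nu}\binom\gamma\nu v_z(x)^{\gamma-\nu}\,s^{|\gamma|}\,\partial^\gamma f(y_\Omega).$$
Multiply each row $(z,\nu)$ by $s^{|\nu|}$. Each of the $|\Omega|N$ rows of a class is then a combination, with polynomial coefficients, of the rows $s^{|\gamma|}(\partial^\gamma f(y_\Omega))_f$.

Expand the determinant multilinearly. Any term that repeats some $\gamma$ within a class vanishes. So the order of $\Theta$ at $a_j$ is at least
$$\sum_\Omega\big(\tau(|\Omega|N)-|\Omega|\sigma\big).$$

Sum these orders over $j$, compare with (9), divide by $q^m\sigma$, and let $M\to\infty$. Since $N/\sigma\to0$ and $\tau(|\Omega|N)/\sigma\to|\Omega|^{1+1/m}$, we obtain
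$$\sum_j\big(\mathbb E|\Omega_j(Z)|^{1/m}-1\big)\le d(q-1),$$
where $\Omega_j(Z)$ is the class of $Z$ at $a_j$. As $\mathbb E\log|\Omega_j(Z)|=H(Z|P_Z(a_j))$, Jensen's inequality finishes the proof. □

**Lemma 4.** *Let $P$ be any random polynomial of degree at most $d$ with coefficients in $\mathbb F_q^n$. Put $Z=P(0)$ and $X_j=P(a_j)$. If $H(Z)>0$, then*
$$\sum_jq^{(1-H(X_j)/H(Z))^+}\le K+d(q-1). \tag{10}$$
*In all cases, $\frac1K\sum_jH(X_j)\ge(1-\theta)H(Z)$.*

*Proof.* Take a type class of $N$-tuples of polynomials, with type tending to the law of $P$. View its members as polynomials with coefficients in $\mathbb F_q^{nN}$. Their values at $0$ and at $a_j$ form sets of sizes $2^{NH(Z)+o(N)}$ and $2^{NH(X_j)+o(N)}$, respectively.

Fix $0<\delta<H(Z)$ and let $m=\lfloor N(H(Z)-\delta)/\log q\rfloor$. Apply a uniformly random affine map $y\mapsto\Lambda y+b$ from $\mathbb F_q^{nN}$ to $\mathbb F_q^m$. Distinct points have pairwise independent uniform images. By Chebyshev's inequality, some such map sends the values at 0 onto all but an $o(1)$ fraction of $\mathbb F_q^m$.

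For each covered $z$, let $P_z$ be the image of a member of the class, chosen so that $P_z(0)=z$. For the other $z$, let $P_z$ be the constant $z$. With $Z'$ uniform on $\mathbb F_q^m$, we have $H(P_{Z'}(a_j))\le NH(X_j)+o(N)$. Hence
$$H(Z'|P_{Z'}(a_j))\ge\big(m\log q-NH(X_j)-o(N)\big)^+.$$
Apply Lemma 3, and let $N\to\infty$ and then $\delta\to0$, to get (10). The last assertion follows from convexity and $K+d(q-1)=K\mu$. □

Now consider the nonnegative vectors $(z,x_1,\ldots,x_K)$ that satisfy $z=0$ or $\sum_jq^{(1-x_j/z)^+}\le K+d(q-1)$. They form a closed convex cone, which is stable under decreasing $z$ and increasing any $x_j$.

Apply Lemma 4 to the source block given each value of $(W,T)$, and average. The cone then contains
$$\tfrac1n\big(H(S_0^n|W,T),H(S_1^n|W,T),\ldots,H(S_K^n|W,T)\big).$$
By Fano's inequality, $\frac1nH(S_j^n|W,T)\le R_j+o(1)$. So the cone contains $(\Delta,R_1,\ldots,R_K)$, which is (3). Convexity gives $\bar R\ge(1-\theta)\Delta$. □

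## Appendix D
## Proof of Theorem 4

The lower bounds follow from Theorem 3. For the upper bounds, take polynomials $P_z$, $z\in\mathbb F_q$, of degree less than $t$ with $P_z(0)=z$.

*Encoding and Estimation:* For each letter, publish $P-P_{S_0}$. Send the sequence of values $P_{S_0}(a_j)$ on private link $j$, compressed to its entropy rate. Receiver $j$ adds the two parts.

*Equivocation Analysis:* Given any value of $S_0$, the public polynomial is uniform among those with zero constant term. It is therefore independent of $S_0$ and has rate $(t-1)\log q$. Use this scheme on a fraction $\Delta/\log q$ of the letters, and publish $P$ on the others. This gives equivocation $\Delta$ and $R=t\log q-\Delta$.

It remains to choose the $P_z$.

i) Let $e=(q-1)/K$, so that the $a_j$ are the nonzero $e$-th powers and $\mu=1+(t-1)e\le q$. Let $\mathbb F_{q_0}$ be the field generated by the $e$-th roots of unity. Since $e$ divides $\mu-1$ and $q-1$, both $\mu$ and $q$ are powers of $q_0$.

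Choose an $\mathbb F_{q_0}$-subspace of $\mathbb F_q$ of size $\mu$, and let $\Pi$ be the monic polynomial with these elements as simple roots. It is $\mathbb F_{q_0}$-linearized, so its exponents are congruent to 1 modulo $e$. Also $\Pi'(0)\ne0$. Hence
$$P_z(y^e)=\frac{\Pi(zy)}{\Pi'(0)\,y}$$
defines a polynomial $P_z$ of degree at most $(\mu-1)/e=t-1$, with $P_z(0)=z$. For each $j$, the map $z\mapsto P_z(a_j)$ is additive with a kernel of size $\mu$. Its image has size $q/\mu=q^{1-\theta}$.

ii) Take $P_z(x)=((1+zx)^t-1)/(tx)$. For $a\ne0$, the map $z\mapsto(1+za)^t$ is $t$-to-one, apart from the single point $z=-1/a$. So $H(P_{S_0}(a_j))=\log q-(1-1/q)\log t$.

iii) Use the polynomials of (i) for the largest power of two that does not exceed $t$. This costs less than one extra bit. □

## Appendix E
## Proof of Theorem 5

Here $\mu-1=(q-1)/K$ divides $q-1$, so $q$ is a power of $\mu$. Since $K\ge2$, it follows that $\theta\le1/2$.

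### *A. Proof of Converse*

The idea is that any entropy left in the source once the secret is known can be exchanged for a saving at all receivers simultaneously.

**Lemma 5.** *Under the hypotheses of Theorem 5, all random vectors $Y,Z\in\mathbb F_q^n$ satisfy*
$$\frac1K\sum_jH(Z+a_jY)\ge(1-\theta)H(Z)+\theta H(Y|Z).$$

*Proof.* By Lemma 4, we may assume $H(Y|Z)>0$. Write the polynomials of Appendix D(i) as $z+x\phi(z)$. Their values at $a_j$ lie in a set $\mathcal A_j$ of size $q/\mu$.

Take a type class of pairs $(y,z)$ of length $N$, with type tending to the law of $(Y,Z)$. Each $z$ in it has $2^{NH(Y|Z)+o(N)}$ partners $y$. Fix $0<\delta<H(Y|Z)$ and let $m=\lfloor N(H(Y|Z)-\delta)/\log q\rfloor$.

Draw a linear map $\Lambda:\mathbb F_q^{nN}\to\mathbb F_q^m$ and vectors $b,b'\in\mathbb F_q^m$, uniformly and independently. Keep the pairs that satisfy
$$\Lambda y+b'=\phi(\Lambda z+b),$$
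with $\phi$ applied to each coordinate.

For fixed $z$, the right side is independent of $(\Lambda,b')$. The left sides for distinct $y$ are pairwise independent and uniform. By Chebyshev's inequality, $z$ keeps a partner with probability $1-o(1)$.

For a kept pair, $v=z+a_jy$ satisfies $\Lambda v+b+a_jb'\in\mathcal A_j^m$. For each fixed $v$, this event has probability $\mu^{-m}$.

By Markov's inequality, some choice of $(\Lambda,b,b')$ keeps at least half of the $z$ and, for every $j$, leaves at most $\mu^{-m}2^{NH(Z+a_jY)+o(N)}$ values of $z+a_jy$.

Select one kept pair for each surviving $z$, and apply Lemma 4 to the uniform law on these pairs. This gives
$$\frac NK\sum_jH(Z+a_jY)-m\log\mu\ge(1-\theta)NH(Z)-o(N).$$
Since $m\log\mu=\theta N(H(Y|Z)-\delta)+O(1)$, the lemma follows. □

Apply Lemma 5 to $P(x)=Z+xY$ given $(W,T)$. With Fano's inequality, we get
$$n\bar R+o(n)\ge(1-2\theta)H(S_0^n|W,T)+\theta H(P^n|W,T).$$
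Since $H(P^n|W,T)\ge n(2\log q-R)$ and $\theta\le1/2$, this yields (4b).

Any two shares determine $P$, so $R+R_i+R_j\ge2\log q$ for $i\ne j$. Averaging over pairs gives the second inequality in (4a). The first is immediate, and the third follows from Theorem 3. □

### *B. Proof of Achievability*

Three schemes achieve the following values of $(R,\bar R,\Delta)/\log q$:

- publishing $P$ gives $(2,0,0)$;
- sending each share privately gives $(0,1,1)$;
- the scheme of Appendix D gives $(1,1-\theta,1)$.

Let $(R,\bar R,\Delta)$ satisfy (4), and put $\omega=(2\log q-R)^+$. Use the second and third schemes on fractions $u/\log q$ and $v/\log q$ of the letters, and the first on the rest, where
$$(u,v)=\begin{cases}(0,\ \Delta),&\omega\le\Delta,\\(\omega-\Delta,\ 2\Delta-\omega),&\Delta<\omega\le2\Delta,\\(\omega/2,\ 0),&\omega>2\Delta.\end{cases}$$
In each case $u+v\le\log q$. The equivocation is $u+v\ge\Delta$, and the public rate is $2\log q-2u-v\le R$.

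The private rate is $u+(1-\theta)v$. In the three cases it equals $(1-\theta)\Delta$, $\theta\omega+(1-2\theta)\Delta$ and $\omega/2$, respectively. By (4), it is at most $\bar R$. □

## References

[1] H. Yamamoto, "A source coding problem for sources with additional outputs to keep secret from the receiver or wiretappers," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[2] M. Benammar and A. Zaidi, "Secure lossy source coding for some classes of Helper and Gray-Wyner models," arXiv:1701.03621.

[3] R. M. Gray and A. D. Wyner, "Source coding for a simple network," *Bell Syst. Tech. J.*, vol. 53, 1974.

[4] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, 1979.

[5] H. Yamamoto, "Coding theorems for Shannon's cipher system with correlated source outputs, and common information," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[6] R. Tandon, L. Sankar and H. V. Poor, "Multi-user privacy: The Gray-Wyner system and generalized common information," arXiv:1106.2050.

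[7] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the $K$-user interference channel," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[8] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[9] J. Xie and S. Ulukus, "Secure degrees of freedom of one-hop wireless networks," arXiv:1209.5370.

[10] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[11] J. Bennett, A. Carbery, M. Christ and T. Tao, "The Brascamp-Lieb inequalities: Finiteness, structure and extremals," *Geom. Funct. Anal.*, vol. 17, 2008.

[12] R. Etkin and E. Ordentlich, "The degrees-of-freedom of the $K$-user Gaussian interference channel is discontinuous at rational channel coefficients," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

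[13] Z. Dvir, S. Kopparty, S. Saraf and M. Sudan, "Extensions to the method of multiplicities, with applications to Kakeya sets and mergers," *SIAM J. Comput.*, vol. 42, 2013.

[14] B. Bukh and T.-W. Chao, "Sharp density bounds on the finite field Kakeya problem," arXiv:2108.00074.

[15] M. Dhar, "Maximal and $(m,\epsilon)$-Kakeya bounds over $\mathbb Z/N\mathbb Z$ for general $N$," arXiv:2209.11443.

[16] B. Green and I. Z. Ruzsa, "On the arithmetic Kakeya conjecture of Katz and Tao," arXiv:1712.02108.

[17] V. Guruswami and M. Wootters, "Repairing Reed-Solomon codes," arXiv:1509.04764.

[18] H. Dau and O. Milenkovic, "Optimal repair schemes for some families of full-length Reed-Solomon codes," arXiv:1701.04120.

[19] N. H. Katz and T. Tao, "Bounds on arithmetic projections, and applications to the Kakeya conjecture," *Math. Res. Lett.*, vol. 6, 1999.

[20] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.
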